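# When does sensitivity training give Wasserstein distributional robustness?

Claude

*Autonomous unpublished manuscript*

## Abstract

To first order in the attack budget $\delta$, the loss of a model under a Wasserstein distributional attack is its clean loss plus $\delta\Upsilon$, where $\Upsilon$ is a norm of the input gradient on clean data. This suggests training with the penalty $\Upsilon$ and running no attacks. The danger is gradient masking: the trained model may be flat on the data and still be easy to fool. We study this question for population training over all bounded models.

If the inputs are log-concave, masking does not occur. Every local minimizer is itself robust, with an explicit bound that holds for all budgets, labels, norms and Wasserstein orders $p>1$, and does not depend on the dimension. Global minimizers are within a universal factor of the best possible adversarial error. For two classes with Lipschitz class probabilities the factor becomes $1+\varepsilon$, up to an additive $O(\delta^p)$ term. The robustness bound extends to semi-log-concave inputs and is sharp for pointwise attacks.

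Smoothness of the input density cannot replace this condition. On an explicit data set augmented with Gaussian noise, every approximate minimizer, at every penalty strength, is broken by a one-pixel attack, although an almost perfectly robust classifier exists.

## 1 Introduction

A decision maker who distrusts a model can guard against the worst nearby model, or can measure the sensitivity of the outcome to the model and keep it small. The first approach gives a guarantee but is expensive. The second needs only a derivative. Once the decision has been optimized against that derivative, however, it is no longer clear that the derivative says anything about the worst case.

Adversarial robustness is a clear instance. Bai et al. (2023) study attackers who may move the data distribution within a $p$-Wasserstein ball of radius $\delta$. For a fixed network they use the expansion
$$V(\delta)=V(0)+\delta\Upsilon+o(\delta)$$
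of the adversarial loss. They propose to train by minimizing $V(0)+\delta\Upsilon$, and leave the performance of this method open. The expansion cannot settle it. Its remainder depends on the network, the trained network depends on $\delta$, and the objective rewards hiding steep regions where there is little data. In high dimension, a region of negligible probability can lie within distance $\delta$ of every input.

We give a positive and a negative answer, separated by the curvature of the log-density of the inputs. **1)** For log-concave inputs, any model $f$ that is locally optimal for a Lipschitz loss plus $\lambda\Upsilon$ satisfies
$$\mathbf E\max_k|f_k(x')-f_k(x)|\le 2\lambda\sinh(\delta/\lambda)\,\Upsilon(f)$$
under every attack $x\mapsto x'$ of budget $\delta$ (Theorem 4.2). The model is not smoothed or modified, and no regularity of the model or of the labels is assumed. The result covers $l_\infty$ attacks and extends to semi-log-concave inputs. **2)** Sensitivity training approximately solves the distributionally robust training problem. We obtain a factor $6$ for any number of classes. For two classes we obtain factors $3.53$ and $1+\varepsilon$ on the excess over the Bayes error (Theorems 5.1 and 5.2). **3)** Without control of the curvature, sensitivity training can fail for every value of $\lambda$, even after adding Gaussian noise much larger than the attack budget (Theorem 6.2).

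## 2 Related Work

**Gradient Regularization.** Input gradient penalties were studied as a defense by Ross and Doshi-Velez (2018), Simon-Gabriel et al. (2019) and Finlay and Oberman (2021). The last paper gives bounds that involve the error of the model's own linearization, and finds empirically that the penalty does not obfuscate gradients. Athalye et al. (2018) showed that many other defenses do.

**Distributionally Robust Optimization (DRO).** The sensitivity $\Upsilon$ is derived in Bartl et al. (2021). Gao et al. (2024) relate Wasserstein DRO to gradient penalties, and Sinha et al. (2018) certify smooth losses. These results are asymptotic or use smoothness constants of the model. We instead use the fact that the model has been trained. We also use the duality of Blanchet and Murthy (2019) and Gao and Kleywegt (2023). Loeper (2006) and Peyre (2018) compare the Wasserstein distance with its linearization. Such comparisons bear on optimal values, while our question concerns the optimizers.

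**Optimal Robust Classifiers.** Bungert et al. (2023) write binary adversarial training as a nonlocal perimeter problem. Bungert and Stinson (2024) prove its $\Gamma$-convergence to a local perimeter as $\delta\to0$ in fixed dimension. Randomized smoothing (Cohen et al., 2019) and local correction (Lange and Vasilyan, 2025) obtain $l_2$ robustness by replacing the classifier with another one. We know of no earlier non-asymptotic, dimension-free guarantee for gradient-regularized minimizers themselves.

**Geometric Tools.** Our main estimate uses the contact-set method of Alexandrov, Bakelman and Pucci; see Cabré (2008), and Wang and Zhang (2013) for weighted spaces. For pointwise Euclidean attacks on a smooth decision boundary, it reduces to the weighted tube inequality (Heintze and Karcher, 1978; Morgan, 2005). The idea of applying that inequality to a perimeter minimizer goes back to Gromov (1980). Our counterexample uses the sparse normal means model of detection theory; see Donoho and Jin (2004).

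## 3 Preliminaries

**Threat Models.** Let $P$ be the law of $(x,y)\in\mathbb R^n\times\mathcal Y$, with $\mathcal Y$ finite. Let $\mu$ be the law of $x$ and $\mathcal X$ its support. Fix any norm $\|\cdot\|$ on $\mathbb R^n$, with dual $\|\cdot\|_*$, and conjugate indices $1<p\le\infty$ and $1\le q<\infty$. The Euclidean norm is $|\cdot|$.

An *attack of budget* $\delta$ is a random point $x'\in\mathcal X$, defined jointly with $(x,y)$, such that $\|x'-x\|$ has $L^p$ norm at most $\delta$. The laws of $(x',y)$ form the Wasserstein ball $B_\delta(P)$. The case $p=\infty$ is the pointwise threat model. In that case $(\delta/R)^p$ means $0$ for $R>\delta$.

**Classification Task.** A model is a Borel map $f:\mathcal X\to[0,1]^m$. The loss $L(z,y)$ is $1$-Lipschitz in each coordinate of $z$, and $\gamma$-Lipschitz in $z$ for the maximum norm. For example, cross entropy with logits in a box of any size $M$ corresponds to $L(z,y)=\mathrm{CE}(Mz,y)/M$, with $\gamma=2$. The adversarial loss is
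$$V_f(\delta)=\sup_{Q\in B_\delta(P)}\mathbf E_Q[L(f(x),y)].$$

**Sensitivity.** Put $H(\xi)=\|\xi\|_*^q/q$, and let $\mathcal U$ be the set of $[0,1]$-valued elements of $L^1=L^1(\mu)$. Minimizers may have jumps, so we use the usual relaxed energy
$$\mathcal E(u)=\inf\Big\{\liminf_j\int H(\nabla u_j)\,d\mu:\ u_j:\mathbb R^n\to[0,1]\text{ Lipschitz},\ u_j\to u\text{ in }L^1\Big\}.$$
Define
$$\Upsilon(f)=\Big(q\sum_{k=1}^m\mathcal E(f_k)\Big)^{1/q},\qquad F_\lambda(f)=V_f(0)+\lambda\Upsilon(f).\tag{1}$$
Both $\mathcal E$ and $\Upsilon$ are convex and lower semicontinuous. Hence $F_\lambda$ has a minimizer on $\mathcal U^m$ whenever $L$ is convex.

An attacker can exploit null sets, so we must specify pointwise values. We evaluate $u\in\mathcal U$ at $x\in\mathcal X$ as the upper limit, as $i\to\infty$, of its $\mu$-averages over Euclidean balls of radius $1/i$ about $x$. This is a version of $u$, and it leaves continuous functions unchanged.

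The *binary setting* means $m=1$, $\mathcal Y=\{0,1\}$ and $L(z,y)=|z-y|$. Here $f(x)$ is the probability of predicting $1$, and $V_f(\delta)$ is one minus the adversarial accuracy. The gradient of the loss is $\pm\nabla f$, so $F_\delta$ is exactly the loss regularization objective of Bai et al. (2023, Appendix D). In general, (1) penalizes the gradients of the outputs.

**Assumption 3.1.** The measure $\mu$ has a density $\rho=e^{\Psi-W}\le Ce^{-|x|/C}$ for some $C$. The function $W:\mathbb R^n\to(-\infty,\infty]$ is convex and lower semicontinuous. The function $\Psi$ is Lipschitz and, for some $\kappa\ge0$,
$$\Psi(x+h)+\Psi(x-h)-2\Psi(x)\le\kappa\|h\|^2\qquad\text{for all }x,h.$$

Only $\kappa$ enters our bounds. Every log-concave density satisfies the assumption with $\kappa=0$. Every smooth positive density on $[0,1]^n$ satisfies it with some $\kappa$. A mixture of Gaussians $N(\theta,\sigma^2I)$ whose means have $\|\cdot\|_*$-diameter $D$ satisfies it with $\kappa=D^2/(4\sigma^4)$. The labels are arbitrary. Assumption 3.1 is in force in Sections 4 and 5.

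## 4 Wasserstein Distributional Robustness of Trained Models

**Stable Models.** We use only one property of a trained model. Call $f\in\mathcal U^m$ *$\lambda$-stable* if $\Upsilon(f)<\infty$ and
$$\mathcal E(f_k)\le\mathcal E(w)+\frac{\Upsilon(f)^{q-1}}{\lambda}\,\|w-f_k\|_{L^1}\qquad\text{for all }k\text{ and all }w\in\mathcal U.\tag{2}$$
In words, the sensitivity cannot be reduced much by a small change of the model.

**Proposition 4.1.**

(i) *Every local minimizer of $F_\lambda$ with finite value is $\lambda$-stable. The loss need not be convex.*

(ii) *Let $m=1$, let $L$ be convex, and let $t,\tau>0$. Start from a constant $u^0\in[0,1]$ and run implicit gradient descent,*
$$u^{k}=\arg\min_{w\in\mathcal U}\Big\{V_w(0)+t\,\mathcal E(w)+\frac1{2\tau}\|w-u^{k-1}\|_{L^2(\mu)}^2\Big\}.$$
*Then every iterate with $\Upsilon(u^k)>0$ is $\lambda_k$-stable, where $\lambda_k=t\,\Upsilon(u^k)^{q-1}/2$.*

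For $p=\infty$, part (ii) says that the whole descent path of $F_\lambda$ is $\lambda/2$-stable.

**Absence of Gradient Masking.** Our main result bounds the effect of any attack on a stable model.

**Theorem 4.2.** *Let $f$ be $\lambda$-stable and $\delta>0$. Let $D_f(\delta)$ be the supremum of $\mathbf E\max_k|f_k(x')-f_k(x)|$ over attacks of budget $\delta$, so that $V_f(\delta)\le V_f(0)+\gamma D_f(\delta)$.*

(i) *If $\kappa=0$, then*
$$D_f(\delta)\le2\lambda\sinh(\delta/\lambda)\,\Upsilon(f).$$

(ii) *If $p=\infty$, then*
$$D_f(\delta)\le\Upsilon(f)\int_0^\delta2\cosh(s/\lambda)\,e^{\kappa s^2/2}\,ds.$$

(iii) *If $p<\infty$, then for every $R>0$,*
$$D_f(\delta)\le e^{\kappa R^2/2}\,2\lambda\sinh(\delta/\lambda)\,\Upsilon(f)+(\delta/R)^p.$$

For $\kappa=0$ and $\lambda=\delta$, this gives $V_f(\delta)\le V_f(0)+2.36\,\gamma\,\delta\Upsilon(f)$, with no remainder term.

The proofs are in Appendix A. They rest on the following estimate, which holds for any smooth model, trained or not.

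**Proposition 4.3.** *Let $G\ge0$ be smooth, even and superlinear, with positive definite Hessian and Legendre transform $G^*$. Let $U$ be smooth with $D^2U(h,h)\ge-\kappa\|h\|^2$, and let $\alpha\ge0$ be $K$-Lipschitz. For bounded $u\in C^2(\mathbb R^n)$ set*
$$v=\nabla G(\nabla u),\qquad b=\operatorname{div}v-\nabla U\cdot v,\qquad u_s(x)=\sup_{x'\in\mathbb R^n}\Big\{u(x')-sG^*\Big(\frac{x'-x}{s}\Big)\Big\}.$$
*Let $r_s$ be a measurable function of $s$ such that $\|x'-x\|\le r_s$ at all maximizers. Then*
$$\int\alpha\,(u_t-u)\,e^{-U}dx\le\int_0^te^{\kappa r_s^2/2}\int(\alpha+Kr_s)\,G(\nabla u)\,e^{-sb}\,e^{-U}dx\,ds.\tag{3}$$

The field $v$ is the direction of the first-order attack, and $b$ is its divergence relative to the data density. Masking requires an attack to move a large amount of probability into a region of small probability. By (3), this forces $b$ to be very negative in that region. For a trained model, the Euler–Lagrange equation makes $b$ a multiple of the derivative of the loss, which is bounded.

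## 5 Performance Bounds

Let $\mathrm{OPT}(\delta)$ be the infimum of the worst-case error probability over $B_\delta(P)$, taken over all Borel classifiers, including randomized ones. Thus $\mathrm{OPT}(0)$ is the Bayes error. The proofs for this section are in Appendix B.

**Any Number of Classes.** Let $\mathcal Y=\{1,\dots,m\}$. We use a version of the convex surrogate of Fathony et al. (2016):
$$L(z,y)=1-z_y+\theta(z),\qquad\theta(z)=\max_{\emptyset\ne S\subseteq\mathcal Y}\frac{\big(\sum_{k\in S}z_k-1\big)_+}{|S|}.\tag{4}$$
It is $1$-Lipschitz in each coordinate and has $\gamma=2$. Since $\sum_k(z_k-\theta(z))_+\le1$, we can predict each class $k$ with probability at least $(z_k-\theta(z))_+$. The error probability is then at most $L(z,y)$. Write $A_\delta(f)$ for the adversarial accuracy of this rule.

**Theorem 5.1.** *Let $\kappa=0$, and let $f$ minimize $F_{5\delta}$ for the loss (4). Then*
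$$\mathrm{OPT}(\delta)\le1-A_\delta(f)\le F_{5\delta}(f)\le6\,\mathrm{OPT}(\delta).$$

The training objective is therefore a certificate for the trained model, and it is tight up to a factor $6$.

**Two Classes.** Here we can take $\lambda=\delta$ and subtract the Bayes error from both sides. Write $\eta(x)=P(y=1\mid x)$.

**Theorem 5.2.** *In the binary setting, let $u$ minimize $F_\delta$.*

(i) *If $\kappa=0$, then for arbitrary $\eta$,*
$$V_u(\delta)-\mathrm{OPT}(0)\le3\sinh(1)\,\big(\mathrm{OPT}(\delta)-\mathrm{OPT}(0)\big).$$

(ii) *If $\eta$ is $K$-Lipschitz, then for every $R>\delta$,*
$$V_u(\delta)\le V_u(0)+e^{\kappa R^2/2}(1+3KR)\,\delta\Upsilon(u)+(\delta/R)^p.$$

(iii) *For each $\varepsilon\in(0,1)$ there is $c=c(p,\varepsilon)>0$ with the following property. If $\eta$ is $K$-Lipschitz, $R>\delta$ and $(K+\sqrt\kappa)R\le c$, then*
$$V_u(\delta)-\mathrm{OPT}(0)\le(1+\varepsilon)\big(\mathrm{OPT}(\delta)-\mathrm{OPT}(0)\big)+3(\delta/R)^p.$$

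Part (ii) is the upper half of the first-order expansion, evaluated at the trained model, with an explicit remainder. In part (iii) the additive term vanishes for pointwise attacks, and otherwise is of order $((K+\sqrt\kappa)\delta)^p$. The constant $c$ depends on neither the dimension nor the norm.

## 6 Sharpness and a Counterexample

**The Extremal Case.** The pointwise bound cannot be improved for any values of its parameters.

**Proposition 6.1.** *For all $\kappa\ge0$ and $\lambda,\delta>0$, there is a binary problem on $\mathbb R$ satisfying Assumption 3.1 and a nonconstant minimizer of $F_\lambda$ for which Theorem 4.2(ii) is an equality.*

**Gradient Masking under Gaussian Noise.** Some assumption is clearly needed, since a penalty evaluated on clean data cannot see a narrow empty gap between two classes. One might hope that adding noise is enough, because it fills all gaps. It is not.

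Let $\bar\Phi$ be the standard normal tail, and define $z_n$ by $n\bar\Phi(z_n)=1$. Let $Z\sim N(0,I_n)$, and let $I$ be an independent uniform index in $\{1,\dots,n\}$. Take equally likely labels, with
$$x=Z\ \text{ if }y=0,\qquad x=Z+(z_n+\Delta)e_I\ \text{ if }y=1.\tag{5}$$
This is a data set of $n+1$ points with Gaussian noise added.

**Theorem 6.2.** *Consider the binary setting with any $l_r$ norm, $1\le r\le\infty$. Fix $p\in(1,\infty]$, $\delta,\varepsilon>0$ and $M\ge1$. There is $\Delta$ such that, for all large $n$, the distribution (5) has the following properties.*

(i) $\mathrm{OPT}(\delta)\le\varepsilon$ *and* $\min F_\delta\le\varepsilon$.

(ii) *For every $\lambda>0$ and every $u$ with $F_\lambda(u)\le M\min F_\lambda$,*
$$V_u(\delta)\ge\max\Big\{\frac14,\ \frac12-\sqrt{V_u(0)}\Big\}-\varepsilon.$$
*This error is achieved by a pointwise attack that changes at most one coordinate.*

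The proofs are in Appendix C. At $\lambda=\delta$, the first-order objective predicts the optimal adversarial error to within $\varepsilon$, yet its minimizer does hardly better than guessing under attack. So agreement of optimal values does not imply robustness of the trained model. Part (ii) applies to every neural network that comes within a factor $M$ of the minimum. The example satisfies Assumption 3.1 with $\kappa=O(\log n)$.

## 7 Limitations and future work

**Limitations.** The positive results concern population training over all bounded models. They do not cover stationary points in the parameters of a fixed architecture, and they give no sample size or running time.

Stability cannot be replaced by a nearly optimal objective value. On the cube with $q<n$, one can add spikes of radius $\varrho$ on a finite $\delta$-net at an energy cost of $O(\varrho^{n-q})$, and this destroys robustness.

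Outside the binary setting we penalize output gradients and not the gradient of the loss. We do not claim that natural images have small $\kappa$.

**Future work.** It would be useful to know whether parametric training keeps the divergence $b$ in (3) bounded below. Theorem 4.2 may also have an analogue for the label-dependent penalty on the multiclass cross entropy.

## Appendix A. Robustness of Trained Models

**Notation.** For $p<\infty$ and $t>0$, put
$$c_t(h)=\frac{\|h\|^p}{p\,t^{p-1}},\qquad\Gamma(t)=\frac{\delta^p}{p\,t^{p-1}},\qquad R_t=p^{1/p}t^{1/q}.$$
For $p=\infty$, put $c_t(h)=0$ if $\|h\|<t$ and $c_t(h)=\infty$ otherwise. In that case also put $R_t=t$, and $\Gamma(t)=0$ for $t\ge\delta$. In both cases $c_t$ is upper semicontinuous and $c_t\ge tH^*(\cdot/t)$. Define
$$\mathcal S_tu(x)=\sup_{x'\in\mathcal X}\{u(x')-c_t(x'-x)\},\qquad\mathcal I_tu(x)=\inf_{x'\in\mathcal X}\{u(x')+c_t(x'-x)\}.$$
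These functions are semicontinuous, and $\mathcal I_tu\le u\le\mathcal S_tu$ on $\mathcal X$. Let $t_R$ solve $R_{t_R}=R$. Then $t_R\le R^q$, and $\Gamma(t_R)=(\delta/R)^p$ for $p<\infty$.

**Proof of Proposition 4.1.** (i) We may assume $\Upsilon(f)>0$ and $\mathcal E(w)<\infty$. Replace $f_k$ by $f_k+\sigma(w-f_k)$ for small $\sigma>0$. The clean loss increases by at most $\sigma\|w-f_k\|_{L^1}$. Since $\mathcal E$ is convex and $E\mapsto(qE)^{1/q}$ is concave and increasing, the change in $\Upsilon$ is at most
$$\sigma\,\Upsilon(f)^{1-q}\big(\mathcal E(w)-\mathcal E(f_k)\big).\tag{6}$$
Local minimality gives (2).

(ii) Each step has a unique minimizer by strict convexity. We claim that $|u^k-u^{k-1}|\le\tau$ almost everywhere.

For $k=1$, truncate $u^1$ to $[u^0-\tau,u^0+\tau]$. This does not increase $\mathcal E$, and the decrease in the quadratic term covers any increase in the loss. The claim follows by uniqueness.

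For the induction, let $u,u'$ be the results of one step from $g,g'$, where $g\le g'+\tau$. Put $d=(u-u'-\tau)_+$, and replace $(u,u')$ by
$$(u-d,\ u'+d)=\big(u\wedge(u'+\tau),\ u'\vee(u-\tau)\big).$$
For Lipschitz functions this only exchanges gradients. By approximation, the sum of the two energies therefore does not increase. The sum of the losses does not increase, by convexity. The quadratic terms change by $\tau^{-1}\int d\,(g-g'-\tau)\,d\mu\le0$. Uniqueness gives $d=0$, that is, $u\le u'+\tau$. Exchanging the roles of $g$ and $g'$ completes the induction.

Finally, compare $u^k$ with $u^k+\sigma(w-u^k)$ and let $\sigma\to0$. This gives $t\mathcal E(u^k)\le t\mathcal E(w)+2\|w-u^k\|_{L^1}$, which is (2). ∎

**Proof of Proposition 4.3.** The function $G^*$ is smooth and superlinear, and $G^*(0)\le0$. Since $u$ is bounded, maximizers exist and lie at bounded distance from $x$, locally uniformly in $s$. They tend to $x$ as $s\to0$. Thus $s\mapsto u_s(x)$ is locally Lipschitz on $(0,\infty)$ and tends to $u(x)$ at $0$.

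At a maximizer $x'$, the first and second order conditions are
$$x=T_s(x'):=x'-sv(x'),\qquad sD^2u(x')\preceq\big(D^2G(\nabla u(x'))\big)^{-1}.$$
Hence $DT_s=D^2G\,[(D^2G)^{-1}-sD^2u]$ is the product of a positive definite and a positive semidefinite matrix. Its eigenvalues are real and nonnegative. Applying $z\le e^{z-1}$ to each of them gives
$$0\le\det DT_s(x')\le e^{-s\operatorname{div}v(x')}.$$
The bound on $D^2U$ gives $U(x)\ge U(x')-s\nabla U(x')\cdot v(x')-\kappa r_s^2/2$. Therefore
$$e^{-U(T_s(x'))}\det DT_s(x')\le e^{\kappa r_s^2/2}\,e^{-sb(x')}\,e^{-U(x')}.\tag{7}$$

The function $\sigma\mapsto u(x')-\sigma G^*((x'-x)/\sigma)$ touches $\sigma\mapsto u_\sigma(x)$ from below at $\sigma=s$. So, wherever the derivative exists,
$$\partial_su_s(x)=v\cdot\nabla G^*(v)-G^*(v)=G(\nabla u(x')),\qquad v=v(x').$$

Let $C_s$ be the closed set of points that are maximizers for some $x$. Then $T_s(C_s)=\mathbb R^n$. For almost every $s$, the area formula gives
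$$\int\alpha\,\partial_su_s\,e^{-U}dx\le\int_{C_s}\alpha(T_s)\,G(\nabla u)\,e^{-U(T_s)}\det DT_s\,dx'.$$
Use $\alpha(T_s)\le\alpha+Kr_s$ on $C_s$, apply (7), and integrate in $s$. ∎

The next lemma transfers this estimate to nonsmooth minimizers, norms and densities.

**Lemma A.1.** *Let $b_0$ be bounded and Lipschitz, and let $\Lambda\ge0$. Suppose that $u\in\mathcal U$ has finite energy and*
$$\mathcal E(u)\le\mathcal E(w)+\int b_0(w-u)\,d\mu+\Lambda\|w-u\|_{L^1}\qquad\text{for all }w\in\mathcal U.\tag{8}$$
*Let $\alpha_\pm:\mathbb R^n\to[0,1]$ be $K$-Lipschitz. Then, for all $t>0$,*
$$\int\big[\alpha_+(\mathcal S_tu-u)+\alpha_-(u-\mathcal I_tu)\big]d\mu\le\mathcal E(u)\int_0^te^{\kappa R_s^2/2}\,\Theta(s)\,ds,\tag{9}$$
*where*
$$\Theta(s)=\sup_{x,\ |b-b_0(x)|\le\Lambda}\big[(\alpha_+(x)+KR_s)e^{-sb}+(\alpha_-(x)+KR_s)e^{sb}\big].$$

**Proof.** *Step 1: smooth data.* Let $\zeta_j$ be an even mollifier supported in the Euclidean ball of radius $j^{-2}$. Set
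$$H_j=H*\zeta_j+j^{-1}(1+|\cdot|^2)^{(q+1)/2}.$$
Then $H_j$ is smooth and even, $H_j\ge H$, and $H_j\to H$ locally uniformly. For fixed $j$, its Hessian lies between two positive multiples of $(1+|\xi|)^{q-1}I$.

For large $j$, the functions $W_j(x)=\inf_z\{W(z)+j|x-z|\}$ are convex and $j$-Lipschitz, and they increase to $W$. They dominate $\Psi+|\cdot|/C-\log C$, because this is a Lipschitz minorant of $W$. Put
$$U_j=(W_j-\Psi)*\zeta_j-2/j,\qquad\rho_j=e^{-U_j}.$$
For large $j$, mollification changes $W_j-\Psi$ by at most $2/j$. Hence $\rho_j\ge\rho$, and $\int|\rho_j-\rho|\,dx\to0$ by dominated convergence. Also $D^2U_j(h,h)\ge-\kappa\|h\|^2$.

*Step 2: smooth minimizers that approach $u$.* Let $M=\sup|b_0|$ and fix $\epsilon\in(0,1)$. By the definition of $\mathcal E$ and mollification, there is a smooth Lipschitz $g:\mathbb R^n\to[0,1]$ with
$$\|g-u\|_{L^1}\le\epsilon^2,\qquad\int H(\nabla g)\,d\mu\le\mathcal E(u)+\epsilon^2.$$
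Let $\chi_j\ge0$ be smooth, convex and zero on $[0,1]$, with slope $-1$ below $-1/j$ and slope $1$ above $1+1/j$. Define
$$\beta_j(x,z)=(b_0*\zeta_j)(x)\,z+(\Lambda+\epsilon)\sqrt{(z-g(x))^2+j^{-2}}+M\chi_j(z).$$
We minimize $\int[H_j(\nabla w)+\beta_j(x,w)]\rho_j\,dx$ over bounded $w\in W^{1,q+1}_{\rm loc}(\mathbb R^n)$. Truncation to $[-1/j,1+1/j]$ does not increase this functional. The direct method therefore gives a minimizer $u_j$ with values in that interval. With $v_j=\nabla H_j(\nabla u_j)$, it is a weak solution of
$$\operatorname{div}v_j-\nabla U_j\cdot v_j=\partial_z\beta_j(x,u_j)=:b_j.\tag{10}$$

We use the following classical result (Ladyzhenskaya and Ural'tseva, 1968, Chapter 4; Tolksdorf, 1984). Suppose that $G$ is smooth with the Hessian bounds of Step 1, and that $|B(x,z,\xi)|\le C'(1+|\xi|)^{q+1}$. Then bounded weak solutions of $\operatorname{div}\nabla G(\nabla w)=B(x,w,\nabla w)$ have locally Hölder continuous gradients. This applies to (10). Since its coefficients are smooth, Schauder theory then shows that $u_j$ is smooth.

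Let $\hat u_j$ be the truncation of $u_j$ to $[0,1]$. Let $E_j=\int H_j(\nabla u_j)\rho_j\,dx$, and let $O_j$ be the part of this integral over $\{u_j\notin[0,1]\}$. Comparing $u_j$ with $g$ gives, as $j\to\infty$,
$$E_j+\int b_0(\hat u_j-g)\,d\mu+(\Lambda+\epsilon)\|\hat u_j-g\|_{L^1}\le\mathcal E(u)+\epsilon^2+o(1).\tag{11}$$
On the other hand $\mathcal E(\hat u_j)\le E_j-O_j$, so (8) gives
$$\mathcal E(u)\le E_j-O_j+\int b_0(\hat u_j-g)\,d\mu+\Lambda\|\hat u_j-g\|_{L^1}+(M+\Lambda)\epsilon^2.$$
Adding the two inequalities,
$$O_j+\epsilon\|\hat u_j-g\|_{L^1}\le(1+M+\Lambda)\epsilon^2+o(1).$$
Then (11) gives $E_j\le\mathcal E(u)+O(\epsilon)+o(1)$.

Now let $\epsilon\to0$, with $j\to\infty$ fast enough. We obtain a sequence, still indexed by $j$, such that:

- $u_j\to u$ in $L^1$ and $\mu$-almost everywhere;
- $\limsup E_j\le\mathcal E(u)$ and $O_j\to0$;
- $|b_j|\le2M+\Lambda+1$ everywhere;
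- $|b_j-b_0|\le\Lambda+o(1)$ uniformly on $\{0\le u_j\le1\}$.

*Step 3: passage to the limit.* Let $u_j^+$ and $u_j^-$ be the sup- and inf-convolutions of $u_j$ with $tH_j^*(\cdot/t)$, so that $u_j^-\le u_j\le u_j^+$. We apply Proposition 4.3, with $G=H_j$ and $U=U_j$, to $(u_j,\alpha_+)$ and to $(-u_j,\alpha_-)$. In the second case $b_j$ changes sign.

At time $s$, an optimal displacement $h$ satisfies $sH_j^*(h/s)\le1+2/j$. Testing the Legendre transform on vectors of dual norm $N$ gives
$$\|h\|\le r_{j,s}:=\inf_{N>0}N^{-1}\Big(1+2/j+s\sup_{\|\xi\|_*=N}H_j(\xi)\Big).$$
These radii are uniformly bounded for $s\le t$, and
$$\limsup_jr_{j,s}\le\inf_{N>0}\frac{1+sN^q/q}{N}=R_s.$$
Add the two instances of (3). The region $\{u_j\notin[0,1]\}$ contributes $O(O_j)$ to the right side. The properties from Step 2 and bounded convergence in $s$ then show that
$$\limsup_j\int\big[\alpha_+(u_j^+-u_j)+\alpha_-(u_j-u_j^-)\big]\rho_j\,dx$$
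is at most the right side of (9).

Since $H_j\ge H$, we have $u_j^+(x)\ge u_j(z)-c_t(z-x)$ for all $z$. Average over $z$, with respect to $\mu$, in a small ball about $x'\in\mathcal X$. Let $j\to\infty$ and then shrink the ball. Upper semicontinuity of $c_t$ gives
$$\liminf_ju_j^+(x)\ge u(x')-c_t(x'-x).$$
Thus $\liminf u_j^+\ge\mathcal S_tu$. In the same way, $\limsup u_j^-\le\mathcal I_tu$. Fatou's lemma and $\rho_j\ge\rho$ give (9). ∎

**Proof of Theorem 4.2.** Write $\Upsilon=\Upsilon(f)$ and $\Lambda=\Upsilon^{q-1}/\lambda$. For $x,x'\in\mathcal X$,
$$\max_k|f_k(x')-f_k(x)|\le c_t(x'-x)+\sum_k(\mathcal S_tf_k-\mathcal I_tf_k)(x).$$
Apply Lemma A.1 to each $f_k$, with $b_0=0$, $\alpha_\pm=1$ and $K=0$. For $t>0$, and $t>\delta$ if $p=\infty$, we get
$$D_f(\delta)\le\Gamma(t)+\frac{\Upsilon^q}{q}\int_0^t2\cosh(\Lambda s)\,e^{\kappa R_s^2/2}\,ds.$$
For $p=\infty$, letting $t\downarrow\delta$ proves (ii).

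Let $p<\infty$. If $\Upsilon=0$, let $t\to\infty$ to get $D_f(\delta)=0$. Otherwise put $t_0=\delta\Upsilon^{1-q}$ and $t=\min\{t_0,t_R\}$. Then
$$\Gamma(t)\le\delta\Upsilon/p+(\delta/R)^p,\qquad\Lambda t_0=\delta/\lambda,\qquad R_s\le R\ \text{ for }s\le t.$$
Hence
$$D_f(\delta)\le(\delta/R)^p+\frac{\delta\Upsilon}{p}+\frac1q\,e^{\kappa R^2/2}\,2\lambda\sinh(\delta/\lambda)\,\Upsilon.$$
Since $\delta\le2\lambda\sinh(\delta/\lambda)$, this proves (iii). Part (i) follows from (ii), or from (iii) with $R\to\infty$. ∎

## Appendix B. Performance Bounds

We first record the half of Wasserstein duality that we need.

**Lemma B.1.** *Let $J$ be bounded and Borel on $\mathcal X\times\mathcal Y$, and let $V=\sup_{Q\in B_\delta(P)}\mathbf E_QJ$. For each $\epsilon>0$ there is $t>0$, with $t=\delta$ if $p=\infty$, such that*
$$\Gamma(t)+\mathbf E_P\big[\mathcal S_tJ(\cdot,y)(x)\big]\le V+\epsilon.$$

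**Proof.** A supremum of lower semicontinuous functions on $\mathbb R^n$ equals the supremum of a countable subfamily. So near-maximizers in $\mathcal S_t$ can be chosen measurably. This settles the case $p=\infty$.

For $p<\infty$, the optimal value of an attack is a concave nondecreasing function of the allowed value of $\mathbf E\|x'-x\|^p$, since attacks can be mixed. Let $\sigma\ge0$ be a supergradient at $\delta^p$. Every attack of finite cost satisfies
$$\mathbf E\big[J(x',y)-\sigma\|x'-x\|^p\big]\le V-\sigma\delta^p.$$
Choose $t$ with $1/(pt^{p-1})=\sigma+\epsilon\delta^{-p}$, and apply this to near-maximizers in $\mathcal S_t$. ∎

The next lemma turns a robust classifier into one with small sensitivity.

**Lemma B.2.** *Let $w:\mathcal X\to[0,1]$ be Borel and $0<t'<t$. There is a Lipschitz $\bar w:\mathbb R^n\to[0,1]$ such that, $\mu$-almost everywhere,*
$$\mathcal I_tw\le\bar w\le w,\qquad t'H(\nabla\bar w)\le w-\mathcal I_tw.$$

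**Proof.** Extend $w$ by $1$ outside $\mathcal X$ and take the infimum in $\mathcal I_s$ over $\mathbb R^n$. This changes nothing on $\mathcal X$. Put $\bar w=\frac1{t'}\int_0^{t'}\mathcal I_sw\,ds$. The first claim holds because $\mathcal I_sw$ is nonincreasing in $s$.

By convexity of $c_1$,
$$\mathcal I_{s+\tau}w(x)\le\mathcal I_sw(x+\tau h)+\tau c_1(h).$$
Integrating over $s\in(0,t')$ gives, for $0<\tau<t-t'$,
$$\bar w(x)-\bar w(x+\tau h)-\tau c_1(h)\le\frac1{t'}\Big(\int_0^\tau-\int_{t'}^{t'+\tau}\Big)\mathcal I_sw(x)\,ds\le\frac{\tau}{t'}(w-\mathcal I_tw)(x).$$
Taking $\|h\|=1/2$ shows that $\bar w$ is Lipschitz. At a point of differentiability, divide by $\tau$, let $\tau\to0$, and take the supremum over $h$. ∎

For the values of $t$ used below, Young's inequality gives
$$\delta\Upsilon(f)\le\Gamma(t)+t\sum_k\mathcal E(f_k).\tag{12}$$

**Proof of Theorem 5.1.** The first inequality holds by definition. Put $\lambda=5\delta$. Since $4\sinh(1/5)<1$, Proposition 4.1 and Theorem 4.2(i) give
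$$1-A_\delta(f)\le V_f(\delta)\le V_f(0)+4\sinh(1/5)\,\lambda\Upsilon(f)\le F_\lambda(f).$$

For the last inequality, let $w=(w_1,\dots,w_m)$ be the class probabilities of any randomized classifier, and let $V$ be its adversarial error. Lemma B.1 gives $t$ with
$$\Gamma(t)+V^t\le V+\epsilon,\qquad V^t:=\mathbf E[1-\mathcal I_tw_y(x)].$$
Apply Lemma B.2 to each $w_k$. Since $\sum_k\bar w_k\le1$, we have $\theta(\bar w)=0$, and so $V_{\bar w}(0)\le V^t$. Moreover,
$$t'\sum_k\mathcal E(\bar w_k)\le\int\Big(1-\sum_k\mathcal I_tw_k\Big)d\mu\le V^t.$$
Use (12) and let $t'\uparrow t$. This gives
$$\min F_{5\delta}\le V^t+5\big(\Gamma(t)+V^t\big)\le6(V+\epsilon).$$
Take the infimum over $w$ and $\epsilon$. ∎

**Proof of Theorem 5.2.** Put $a=2\eta-1$, so that $V_w(0)=\int(\eta-aw)\,d\mu$. If $\eta$ is $K$-Lipschitz, extend it to a $K$-Lipschitz map $\mathbb R^n\to[0,1]$.

*Part (i).* Let $w:\mathcal X\to[0,1]$ be Borel. Set
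$$D=\mathcal S_tw-\mathcal I_tw,\qquad X=(1-\eta)\,\mathcal S_tw+\eta\,(1-\mathcal I_tw)-\min\{\eta,1-\eta\}.$$
By Lemma B.1 we can choose $t$ with
$$\Gamma(t)+\int X\,d\mu\le V_w(\delta)-\mathrm{OPT}(0)+\epsilon.\tag{13}$$
Apply Lemma B.2 to $w$ and to $1-w$, and put $g=\frac12\big(\bar w+1-\overline{1-w}\big)$. Then $\mathcal I_tw\le g\le\mathcal S_tw$ and $t'H(\nabla g)\le D/2$.

Let $e=|g-\mathbb 1_{\{a>0\}}|$, so that $V_g(0)-\mathrm{OPT}(0)=\int|a|e\,d\mu$. We have
$$X=|a|e+(1-\eta)(\mathcal S_tw-g)+\eta(g-\mathcal I_tw)\ge|a|e+(1-|a|)D/2.\tag{14}$$
Where $a\ge0$ we also have $X=(1-\eta)D+a(1-\mathcal I_tw)\ge|a|D$. The case $a<0$ is symmetric. Hence $|a|e+D/2\le3X/2$.

Use (12) and (13), let $t'\uparrow t$, and take the infimum over $w$ and $\epsilon$. We obtain
$$F_\delta(u)-\mathrm{OPT}(0)\le\tfrac32\big(\mathrm{OPT}(\delta)-\mathrm{OPT}(0)\big).$$
Theorem 4.2(i) and $V_u(0)\ge\mathrm{OPT}(0)$ give
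$$V_u(\delta)-\mathrm{OPT}(0)\le2\sinh(1)\big(F_\delta(u)-\mathrm{OPT}(0)\big).$$
Together these prove (i).

*Part (ii).* If $\Upsilon=\Upsilon(u)=0$, the claim follows from Theorem 4.2. Otherwise let $t_0=\delta\Upsilon^{1-q}$. The clean loss is affine, so (6) and minimality give (8) with $b_0=-a/t_0$ and $\Lambda=0$.

Take $\alpha_+=1-\eta$ and $\alpha_-=\eta$. For $s\le t_0$ and $z=as/t_0$,
$$(1-\eta)e^{z}+\eta e^{-z}=\cosh z-a\sinh z\le1,$$
because $\cosh z-1\le z\sinh z\le a\sinh z$. Thus $\Theta(s)\le1+2KR_s\cosh(s/t_0)$.

For $p<\infty$, take $t=\min\{t_0,t_R\}$. The left side of (9), plus $\Gamma(t)$, bounds $V_u(\delta)-V_u(0)$. Since $t_0\mathcal E(u)=\delta\Upsilon/q$, we get
$$V_u(\delta)-V_u(0)\le(\delta/R)^p+\frac{\delta\Upsilon}{p}+\frac{\delta\Upsilon}{q}\,e^{\kappa R^2/2}\big(1+2\sinh(1)KR\big).$$
For $p=\infty$ the same bound follows by letting $t\downarrow\delta=t_0$. This proves (ii).

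*Part (iii).* Repeat the construction in part (i) with $t$ replaced by $\min\{t,t_R\}$. This adds at most $(\delta/R)^p$ to the right side of (13), and ensures $t\le R^q$. We now modify $g$ so that it agrees with the Bayes classifier wherever $|a|$ is not small.

Fix $\vartheta\in(0,1/4)$, and put
$$k=\vartheta^{-1}\log(1+1/\vartheta),\qquad\chi=\min\big\{1+\vartheta,\ \vartheta e^{k(|a|-\vartheta)_+}\big\},\qquad\psi=1+\vartheta-\chi.$$
Then $0\le\psi\le1$, with $\psi=1$ where $|a|\le\vartheta$ and $\psi=0$ where $|a|\ge2\vartheta$. The function
$$\tilde g=\psi g+(1-\psi)\mathbb 1_{\{a>0\}}$$
is Lipschitz, and its pointwise excess loss is $|a|\psi e$. Almost everywhere,
$$\|\nabla\tilde g\|_*\le\psi\|\nabla g\|_*+\chi\cdot2Kk\,e\,\mathbb 1_{\{|a|>\vartheta\}}.$$
Suppose that $(2KRk)^q\le\vartheta$. Convexity, with weights $\psi/(1+\vartheta)$ and $\chi/(1+\vartheta)$, gives
$$t'H(\nabla\tilde g)\le(1+\vartheta)^{q-1}\big[\psi D/2+\chi|a|e\big].$$
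By (14) and $\psi\le(1-|a|)/(1-2\vartheta)$,
$$|a|\psi e+t'H(\nabla\tilde g)\le(1+\vartheta)^q\big[|a|e+\psi D/2\big]\le\frac{(1+\vartheta)^q}{1-2\vartheta}\,X.$$
As in part (i), it follows that
$$F_\delta(u)-\mathrm{OPT}(0)\le\frac{(1+\vartheta)^q}{1-2\vartheta}\Big(\mathrm{OPT}(\delta)-\mathrm{OPT}(0)+(\delta/R)^p\Big).$$
Choose $\vartheta$, and then $c$, so small that
$$(2ck)^q\le\vartheta,\qquad e^{c^2/2}(1+3c)\frac{(1+\vartheta)^q}{1-2\vartheta}\le1+\varepsilon.$$
Combining with (ii) proves (iii). ∎

## Appendix C. Sharpness and the Counterexample

**Proof of Proposition 6.1.** Take $p=\infty$ and
$$\rho(x)=\rho(0)\exp\Big(\frac{x-2(x-\delta)_+}{\lambda}+\frac\kappa2\min\{x^2,\delta^2\}\Big),\qquad y=u(x):=\mathbb 1_{\{x>0\}},$$
where $\rho(0)$ normalizes the density. Assumption 3.1 holds. Approximating $u$ by steep ramps gives $\Upsilon(u)\le\rho(0)$.

The function $\nu(x)=\rho(0)e^{-|x|/\lambda}$ satisfies $\nu\le\rho$ and $|\nu'|\le\rho/\lambda$. For Lipschitz $w\in\mathcal U$,
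$$\int|w'|\rho\,dx\ge-\int w\nu'\,dx=\rho(0)-\int(w-u)\nu'\,dx\ge\rho(0)-\|w-u\|_{L^1}/\lambda.$$
By approximation, $F_\lambda(w)\ge\lambda\rho(0)$ for all $w\in\mathcal U$. So $u$ is a minimizer and $\Upsilon(u)=\rho(0)$. Finally,
$$V_u(\delta)=D_u(\delta)=\mu((-\delta,\delta))=\rho(0)\int_0^\delta2\cosh(s/\lambda)\,e^{\kappa s^2/2}\,ds.\qquad∎$$

**Proof of Theorem 6.2.** Let $\varphi$ be the standard normal density. Put
$$h=\delta/5,\qquad\beta=\bar\Phi(\Delta-2h),\qquad\beta'=\varphi(\Delta-3h).$$
For large $\Delta$,
$$\beta/\beta'\le\varphi(\Delta-2h)/\varphi(\Delta-3h)=e^{-h\Delta+5h^2/2}.\tag{15}$$
We first choose $\Delta$ large and then $n$ large. No estimate below depends on $\lambda$. We use the standard fact that $\max_iZ_i-z_n\to0$ in probability.

*Step 1: two good classifiers.* The map $x\mapsto\max_ix_i$ is $1$-Lipschitz for every $l_r$ norm. Consider the rule that predicts $1$ when $\max_ix_i>z_n+\Delta/2$. It is correct with margin $\Delta/4$, except with probability at most $\bar\Phi(\Delta/4)+o(1)$. By Markov's inequality,
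$$\mathrm{OPT}(\delta)\le\bar\Phi(\Delta/4)+(4\delta/\Delta)^p+o(1).$$

Next, let $w$ be the function of $\max_ix_i$ that rises linearly from $0$ at $z_n+h$ to $1$ at $z_n+2h$. In class $1$, the maximum is at most $z_n+2h$ with probability at most $\beta$. In class $0$, it is at least $z_n+h$ with probability at most $\beta$, once $n$ is large. Hence
$$V_w(0)\le\beta,\qquad\Upsilon(w)\le\beta^{1/q}/h.$$
These estimates prove (i). They also show that any $u$ as in (ii) satisfies
$$V_u(0)\le M\beta\qquad\text{or}\qquad\Upsilon(u)\le M\beta^{1/q}/h.\tag{16}$$

*Step 2: $u$ switches class just above $z_n$.* Let $\xi_s$ be $Z$ with its $I$-th coordinate replaced by $z_n+s$. Put
$$\ell(s)=\mathbf E[1-u(\xi_s)],\qquad\bar\ell=\frac1h\int_{3h}^{4h}\ell(s)\,ds,\qquad\ell_1=\int\ell(s)\,\varphi(s-\Delta)\,ds.$$
Here $\ell_1\le2V_u(0)$ is the clean error on class $1$. We claim that
$$\bar\ell\le\ell_1+\omega,\tag{17}$$
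where $\omega\to0$ as $\Delta\to\infty$, uniformly in $n$ and in $u$ satisfying (16).

On the interval $T=[3h,2\Delta-3h]$ we have $\varphi(s-\Delta)\ge\beta'$. In the first case of (16), therefore,
$$\bar\ell\le\frac{\ell_1}{h\beta'}\le\frac{2M\beta}{h\beta'},$$
which tends to zero by (15).

For the second case, suppose first that $u$ is Lipschitz. Since $|\partial_iu|\le\|\nabla u\|_*$, Jensen's inequality gives
$$\beta'\int_T|\ell'|^q\,ds\le2\int\|\nabla u\|_*^q\,d\mu.$$
Also $\min_T\ell\le\ell_1+2\bar\Phi(\Delta-3h)$. By Hölder's inequality,
$$\bar\ell\le\ell_1+2\bar\Phi(\Delta-3h)+(2\Delta)^{1/p}(2/\beta')^{1/q}\Big(\int\|\nabla u\|_*^q\,d\mu\Big)^{1/q}.$$
Both $\bar\ell$ and $\ell_1$ are integrals of $1-u$ against probability measures that are absolutely continuous with respect to $\mu$. The inequality therefore extends to all $u\in\mathcal U$, with $\Upsilon(u)$ as the last factor. Now (15) and (16) give (17).

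*Step 3: the attack.* Let $S$ be uniform on $[3h,4h]$ and independent of everything else. Let $Z^\sharp$ be $Z$ with its largest coordinate replaced by $z_n+S$.

Consider the index of that coordinate together with the vector $\zeta\in\mathbb R^{n-1}$ of the other coordinates. Relative to a uniform index and an independent standard Gaussian vector, this pair has density $n\bar\Phi(\max_i\zeta_i)$. Under the reference law, $\bar\Phi(\max_i\zeta_i)$ is the minimum of $n-1$ independent uniform variables. The density therefore has second moment $2n/(n+1)\le2$. By Cauchy–Schwarz and (17),
$$\mathbf E[1-u(Z^\sharp)]\le\sqrt{2\,\mathbf E[1-u(\xi_S)]}=\sqrt{2\bar\ell}\le\sqrt{2\ell_1}+\sqrt{2\omega}.$$

Attack class $0$ by $Z\mapsto Z^\sharp$ whenever $|\max_iZ_i-z_n|\le h$, and leave all other inputs unchanged. The event has probability $1-o(1)$, and one coordinate moves by at most $5h=\delta$. Thus
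$$V_u(\delta)\ge\tfrac12\big(1+\ell_1-\sqrt{2\ell_1}\big)-\sqrt{\omega/2}-o(1).$$
The first term equals $\frac14+\frac12\big(\sqrt{\ell_1}-1/\sqrt2\big)^2$, so it is at least $\frac14$. It is also at least $\frac12-\sqrt{V_u(0)}$, because $\ell_1\le2V_u(0)$. Taking $\Delta$ and then $n$ large proves (ii). ∎
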